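# Minimax Regret of the Stochastic Linear Bandit under Margin and Diversity Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic linear bandit in $\mathbb R^d$ with i.i.d. action sets. Suppose that the two best actions are within $z$ of each other with probability at most $c_0z^\alpha$, and that the second moment matrix of the optimal action is at least $\gamma I$. We give one algorithm, which is not told $T$, $\alpha$, $c_0$ or $\gamma$, whose regret is at most
$$C_\alpha\sum_{t\le T}\min\Big\{\frac d{\sqrt t},\ c_0^{\frac1{2+\alpha}}\Big(\frac{d^2}t\Big)^{\frac{1+\alpha}{2+\alpha}},\ c_0\Big(\frac d{\gamma t}\Big)^{\frac{1+\alpha}2}\Big\}.$$
This removes the extra logarithms and the forced-sampling term from the bounds of Hamidi and Bayati. For every $\alpha\ne1$ we prove a lower bound that matches it jointly in $T,d,c_0$ and $\gamma$. At $\alpha=1$ the bound is $O(c_0d\gamma^{-1}\log T)$, but we show that the optimal coefficient of $\log T$ is $c_0\sqrt d/\gamma$, up to a factor $\log^{3/2}d$. The results extend to grouped problems and to finite action sets.

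## 1 Introduction

In a stochastic linear bandit, a policy repeatedly picks a vector from an offered set and observes a noisy linear function of it. Its regret is the expected reward lost against a policy that knows the function. We consider offered sets that are drawn independently from an unknown distribution.

Without further assumptions, the regret in dimension $d$ is of order at least $d\sqrt T$ [DHK08], and OFUL attains this up to logarithms [AYPS11]. For i.i.d. sets, [HYF23] obtain $O(d\sqrt{T\log T})$, and [RYZ21] obtain $\tilde O(\sqrt{dT\log K})$ with $K$ actions. For a fixed action set, the rate $O(d\sqrt T)$ is attainable [Wan26]. For adversarial sets an extra factor $\sqrt{\log T}$ is necessary [LWZ19].

A second line of work, begun by [GZ13], gets faster rates from two conditions. A *margin condition* with exponent $\alpha$ makes near ties rare, and a *diversity condition* makes the optimal actions informative. General exponents are treated by [BBK21] for the greedy policy under stronger diversity, by [LYN21] for sparse models, and by [PTR+21] for OFUL with $\alpha>2$. For two arms and $\alpha=1$, [SZ22] show that LinUCB can have regret of order $\log^2T$. They obtain $\log T$ by stopping exploration at a tuned time, and find the optimal dependence on $d$ under additional regularity of the contexts.

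The closest work is the general analysis of Hamidi and Bayati [HB20, Theorems 1 and 2]. For $k$ groups of dimension $d$, a gap level $\delta$ and a confidence radius $\rho^2\asymp d\log(kT)$, their gap-dependent bound has order
$$\frac{\rho^2kd\log T}{\delta^2}+c_0\Big(\frac{\rho^2}\gamma\Big)^{\frac{1+\alpha}2}\sum_{t\le T}t^{-\frac{1+\alpha}2}.\tag{1}$$
Optimizing $\delta$ in their other bound gives $\tilde O(T^{1/(2+\alpha)})$ without diversity. So the powers of $T$ below are known. To our knowledge, the minimax rate as a function of all the parameters was not. Our contributions are the following.

1. We give an untuned algorithm whose regret bound has no extra logarithms and no forced-sampling term (Theorem 1). For $k=1$ it is always $O(d\sqrt T)$. With diversity and $\alpha>1$ it is $O(d^2(c_0/(d\gamma))^{1/\alpha})$, uniformly in $T$.
2. For $\alpha\neq1$ we prove a matching lower bound, up to a factor that depends only on $\alpha$ (Theorem 2).
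3. For $\alpha=1$ and $k=1$, we show that the optimal coefficient of $\log T$ lies between constant multiples of $c_0\sqrt d/\gamma$ and $c_0\sqrt d\log^{3/2}(ed)/\gamma$ (Theorems 2 and 3). The corresponding term of (1) is $c_0d\gamma^{-1}\log^2T$.

Two settings of [HB20] are not improved here: adversarial action sets, and diversity on only some of the groups.

**Organization.** The model is in §2. The algorithm and its analysis are in §3, and special cases are in §4. We prove the lower bounds in §5 and the $\sqrt d$ upper bound in §6. Appendix A contains three auxiliary lemmas.

## 2 Setting and notation

Write $\|x\|_A^2=x^\top Ax$. The letters $C,c$ denote positive absolute constants, and $C_\alpha,c_\alpha$ depend only on $\alpha$. Their values may change between lines.

We use the grouped model of [HB20]. Let $D=kd$, and split $\mathbb R^D$ into $k$ coordinate subspaces $V_1,\dots,V_k$ of dimension $d$. We also write $V_i$ for the projections. A problem consists of:

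1. a parameter $\theta^*$ with $\max_i\|V_i\theta^*\|\le1$;
2. i.i.d. nonempty compact action sets $\mathcal X_t\subset\bigcup_iV_i$ in the unit ball, each with at most $K$ elements, where $2\le K\le\infty$;
3. independent, centered, 1-sub-Gaussian noises $\varepsilon_t$, independent of the action sets and of the policy's randomization.

In round $t$ the policy sees $\mathcal X_t$, chooses $x_t\in\mathcal X_t$ and observes $\langle x_t,\theta^*\rangle+\varepsilon_t$. The ordinary linear bandit is the case $k=1$. All maximizers are chosen by a fixed measurable rule.

### 2.1 Action sets

For an action set $\mathcal X$, let $x^*$ be the optimal action, and put
$$g(x)=\langle x^*-x,\theta^*\rangle,\qquad \Delta=\inf\{g(x):x\in\mathcal X\setminus\{x^*\}\},$$
with $\inf\emptyset=\infty$. The regret is $\operatorname{Regret}(T)=\sum_{t\le T}\mathbb E\,g(x_t)$.

**Definition 1** (Margin condition). For $\alpha\ge0$ and $c_0\ge1$, we require $\mathbb P(\Delta\le z)\le m(z):=\min\{1,c_0z^\alpha\}$ for all $z>0$.

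**Definition 2** (Diversity condition). For $\gamma\ge0$, we require $\mathbb E[x^*x^{*\top}]\succeq\gamma I$.

The choices $\alpha=0$ and $\gamma=0$ impose nothing. Necessarily $\gamma\le1/D$. We will often use that $m(uz)\le u^\alpha m(z)$ for $u\ge1$.

**Remark 1.** In [HB20] the margin condition is imposed only for $z\le\delta$. It gives ours with constant $\max\{c_0,\delta^{-\alpha},1\}$. Their diversity condition, taken on all groups, counts only rounds with $\Delta\ge\delta$ and so implies ours. They measure gaps among extreme points, which we cover by replacing each set with the closure of its extreme points. We count an exact tie as a zero gap, as [GZ13] do, whereas [HB20] disregard ties.

**Definition 3** (Minimax regret). $\operatorname{Regret}^*(T)$ is the infimum, over policies, of the largest regret among problems with $N(0,1)$ noise and the given $k,d,K,\alpha,c_0,\gamma$.

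## 3 The greedy-and-probe algorithm

Let
$$\kappa=\min\{d+\log k,\ 1+\log K\}.$$
The algorithm works in epochs. Epoch $j$ uses an estimate $\hat\theta_{j-1}$ computed from the preceding epoch, and the estimated gaps
$$\hat g_{j-1}(x)=\max_{x'\in\mathcal X}\langle x'-x,\hat\theta_{j-1}\rangle.$$

> **Algorithm 1** (Greedy-and-probe). Set $\hat\theta_0=0$. For $j=1,2,\dots$:
>
> 1. Set $n=n_j=2^j$ and $A_0=I$.
> 2. For $s=1,\dots,n$, put $w_s(x)=\sqrt{\kappa s/n}\,\|x\|_{A_{s-1}^{-1}}$ and play two rounds.
>    - *Greedy round.* Play an action $\hat x_s$ with $\hat g_{j-1}(\hat x_s)=0$.
>    - *Probing round.* Draw $\beta_s\sim1+\mathrm{Exp}(1)$. Among the actions with $\hat g_{j-1}(x)\le\beta_sw_s(x)$, play one, $\tilde x_s$, that maximizes $w_s$.
>    - Set $A_s=A_{s-1}+\hat x_s\hat x_s^\top+\tilde x_s\tilde x_s^\top$.
> 3. Set $\hat\theta_j=A_n^{-1}\sum(\text{reward}\times\text{action})$, summing over this epoch only.

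Several ingredients have precedents. Playing an uncertain action among the plausible ones goes back to [Aue02], and random radii appear in [VMDK20]. Designs that react to contexts but not to rewards are used in [ZDLB21], and true and estimated gaps are compared across epochs in [AHK+14].

The factor $\sqrt{s/n}$ makes $w_s$ a forecast of the width at the end of the epoch. The random radius lets the algorithm recover from a bad estimate without a confidence level that grows with $T$.

Define
$$r_\kappa(t)=\min\Big\{\sqrt{\frac{D\kappa}t},\ \ c_0^{\frac1{2+\alpha}}\Big(\frac{D\kappa}t\Big)^{\frac{1+\alpha}{2+\alpha}},\ \ c_0\Big(\frac\kappa{\gamma t}\Big)^{\frac{1+\alpha}2}\Big\},\tag{2}$$
where the last entry is $\infty$ if $\gamma=0$.

**Theorem 1.** *For every problem satisfying Definitions 1 and 2, and every $T\ge1$, Algorithm 1 has*
$$\operatorname{Regret}(T)\le C_\alpha\sum_{t=1}^Tr_\kappa(t).$$

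**Remark 2.** Let $a(t)$ solve $ta^2m(a)=D\kappa$, and put
$$z(t)=\min\big\{a(t),\sqrt{\kappa/(\gamma t)}\big\}.\tag{3}$$
Explicitly, $a(t)=\max\{\sqrt{D\kappa/t},(D\kappa/(c_0t))^{1/(2+\alpha)}\}$. Since $\gamma\le1/D$, we get $r_\kappa(t)=z(t)m(z(t))$. Thus $z(t)$ is the size of the gaps that are unresolved at time $t$. Its two entries correspond to learning by exploration and to learning from optimal actions. Note that $z(2t)\le z(t)\le\sqrt2\,z(2t)$.

### 3.1 Widths within an epoch

Fix an epoch $j$ and write $n=n_j$. For an action set $\mathcal X$ and $b>0$, let
$$v_s(\mathcal X,b)=\max\{w_s(x):x\in\mathcal X,\ \hat g_{j-1}(x)\le bw_s(x)\}.$$
This is nondecreasing in $b$. If $\mathcal X^{(s)}$ is the set offered in probing round $s$, write $v_s=v_s(\mathcal X^{(s)},\beta_s)=w_s(\tilde x_s)$. Let $q$ be the probability that a greedy round of this epoch does not play $x^*$.

**Lemma 1.** *Let $z>0$, $\varphi(v)=v^2\mathbb 1\{v>z\}$ and $\Phi=\sum_{s\le n}\mathbb E\varphi(v_s)$.*

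*(i) We always have $\Phi\le CD\kappa$.*

*(ii) If $\gamma>0$ and $z^2\ge24\kappa/(\gamma n)$, then $\Phi\le Cz^2(nq+D)$.*

The proof uses a difference of two log-determinants. A potential of this kind is used for curved action sets in [BAJC26].

*Proof.* Split the steps into $I_0=\{1\}$ and $I_i=(2^{i-1},2^i]$ for $1\le i\le j$. Let $S_i=\sum_{s\in I_i}\mathbb E\varphi(v_s)$.

Fix $i\ge1$, and put $h=2^{i-1}$ and $A=A_h$. Take $L=\infty$ for (i) and $L=\gamma h/4$ for (ii). Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue below $L$. Let $N_i$ be its rank, and set $B=192A\Pi$.

For $M\succeq I$, put $\Psi(M)=\log\det(M+B)-\log\det M\ge0$. If $\|x\|\le1$, adding $xx^\top$ to $M$ lowers $\Psi$ by
$$\log(1+\|x\|^2_{M^{-1}})-\log(1+\|x\|^2_{(M+B)^{-1}})\ge\tfrac12\big(\|x\|^2_{M^{-1}}-\|x\|^2_{(M+B)^{-1}}\big)\ge0.$$
Let $e_s=\|\tilde x_s\|^2_{A_{s-1}^{-1}}-\|\tilde x_s\|^2_{(A_{s-1}+B)^{-1}}$. Adding $\tilde x_s$ before $\hat x_s$ in each step, we obtain
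$$\sum_{s\in I_i}e_s\le2\Psi(A)=2N_i\log193.\tag{4}$$

For $s\in I_i$ we have $(A_{s-1}+B)^{-1}\preceq(A+B)^{-1}\preceq L^{-1}I+A^{-1}/192$. Since $s\le2h$,
$$v_s^2\le\frac{2\kappa h}n\Big(e_s+\frac1L+\frac{\|\tilde x_s\|^2_{A^{-1}}}{192}\Big)\le\max\Big\{\frac{6\kappa he_s}n,\ z^2,\ \frac{\kappa h\|\tilde x_s\|^2_{A^{-1}}}{32n}\Big\}.$$
Take any $s'\in I_{i-1}$. Then $s'\ge h/2$ and $A_{s'-1}\preceq A$, so the third entry is at most $w_{s'}(\tilde x_s)^2/16$. If $v_s^2$ is at most that entry, then $\hat g_{j-1}(\tilde x_s)\le\beta_sv_s\le\beta_sw_{s'}(\tilde x_s)$, and hence $v_{s'}(\mathcal X^{(s)},\beta_s)\ge4v_s$. In every case, therefore,
$$\varphi(v_s)\le\frac{6\kappa h}ne_s+\frac1{16}\varphi\big(v_{s'}(\mathcal X^{(s)},\beta_s)\big).$$
The variable $v_{s'}(\mathcal X^{(s)},\beta_s)$ has the same law as $v_{s'}$. Average over $s'$, sum over $s$, and use (4) and $|I_i|\le2|I_{i-1}|$. This gives $S_i\le C\kappa(h/n)\mathbb EN_i+S_{i-1}/8$, so
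$$\Phi\le CS_0+\frac{C\kappa}n\sum_{i=1}^j2^i\,\mathbb EN_i.\tag{5}$$
Since $v_1^2\le\kappa/n$ and $N_i\le D$, part (i) follows.

In (ii) we have $S_0=0$, and we need a better bound on $N_i$. Condition on $\hat\theta_{j-1}$. The greedy actions are then i.i.d., with second moment at least $\gamma I-\Gamma$, where
$$\Gamma=\mathbb E\big[x^*x^{*\top}\mathbb 1\{\hat x\ne x^*\}\mid\hat\theta_{j-1}\big],\qquad\mathbb E\operatorname{tr}\Gamma\le q.$$
Let $E$ be the span of the eigenvectors of $\Gamma$ with eigenvalue at most $\gamma/2$. Its codimension is at most $2\operatorname{tr}\Gamma/\gamma$.

Let $u_s$ be the projection of $\hat x_s$ on $E$, and let $Z_s=\sum_{l\le s}u_lu_l^\top$, as an operator on $E$. As in [AW02], the Golden–Thompson inequality gives
$$\operatorname{tr}e^{-Z_s}\le\operatorname{tr}e^{-Z_{s-1}}-(1-e^{-1})\,u_s^\top e^{-Z_{s-1}}u_s.$$
The second moment of $u_s$ is at least $\gamma/2$ on $E$, so $\mathbb E\operatorname{tr}e^{-Z_h}\le De^{-5\gamma h/16}$. At most $e^L\operatorname{tr}e^{-Z_h}$ eigenvalues of $Z_h$ lie below $L$. By the Courant–Fischer theorem,
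$$\mathbb EN_i\le2q/\gamma+De^{-\gamma h/16}.$$
The sum of $he^{-\gamma h/16}$ over dyadic $h$ is at most $C/\gamma$. So (5) gives $\Phi\le C\kappa(nq+D)/(\gamma n)$, which implies (ii). ∎

### 3.2 Proof of Theorem 1

Put $z_j=5z(2^j)$ for $j\ge0$. Then $z_0\ge1$ and $z_j\le z_{j-1}\le2z_j$. Let $\varphi_j,\Phi_j,q_j$ be the quantities of Lemma 1 for epoch $j$ and $z=z_j$. Let $\mathcal X$ be a fresh action set, independent of the run.

**Step 1: a local error.** Define
$$\ell_j=\max_{x\in\mathcal X}\big\{|\langle x,\hat\theta_j-\theta^*\rangle|-g(x)/2\big\}.$$
Taking $x=x^*$ shows $\ell_j\ge0$, and clearly $\ell_0\le1$. The reward of each $x$ is estimated to within $g(x)/2+\ell_j$. Hence
$$g(x)\le2\hat g_j(x)+4\ell_j,\qquad\hat g_j(x)\le\tfrac32g(x)+2\ell_j.\tag{6}$$

Let $\xi_j$ be the least nonnegative number with $|\langle x,\hat\theta_j-\theta^*\rangle|\le\xi_j\sqrt\kappa\|x\|_{A_n^{-1}}$ for all $x\in\mathcal X$, where $A_n$ is the final matrix of epoch $j$. Let $\mathcal G_j$ be generated by $\mathcal X$, the earlier epochs, and the action sets and radii of epoch $j$. All actions of epoch $j$ are $\mathcal G_j$-measurable, and its noises are independent of $\mathcal G_j$. Lemma 3 therefore gives
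$$\mathbb E[\xi_je^{6\xi_j}\mid\mathcal G_j]\le C,\qquad\mathbb E[\xi_j^{\alpha+2}\mid\mathcal G_j]\le\mu^{\alpha+2},\tag{7}$$
for some $\mu\ge1$ depending only on $\alpha$. Set $\eta=1/(4\mu)$.

**Step 2: a recursion between epochs.** Let $x$ attain $\ell_j$, and put $w=\sqrt\kappa\|x\|_{A_n^{-1}}$. Then $0\le\ell_j\le\xi_jw-g(x)/2$. So $\ell_j\le\xi_jw$, and by (6),
$$\hat g_{j-1}(x)\le3\xi_jw+2\ell_{j-1}.$$
If $w\le\eta\ell_{j-1}$, then $\ell_j\le\eta\xi_j\ell_{j-1}$.

Otherwise $\hat g_{j-1}(x)\le(3\xi_j+2/\eta)w$. For each $s\in(n/2,n]$ we have $w\le2w_s(x)$, and so $w\le2v_s(\mathcal X,6\xi_j+4/\eta)$.

Combining the two cases with $v\le z_j+\varphi_j(v)/z_j$, we get
$$\ell_j\le\eta\xi_j\ell_{j-1}+2\xi_jz_j+E_j,\qquad E_j=\frac{4\xi_j}{n_jz_j}\sum_{s>n_j/2}\varphi_j\big(v_s(\mathcal X,6\xi_j+4/\eta)\big).$$
An independent radius $\beta$ exceeds $b$ with probability at least $e^{-b}$. By monotonicity,
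$$\varphi_j(v_s(\mathcal X,b))\le e^b\,\mathbb E_\beta\varphi_j(v_s(\mathcal X,\beta))\quad\text{for all }b>0.$$
The last expectation is $\mathcal G_j$-measurable, with mean $\mathbb E\varphi_j(v_s)$. So (7) gives $\mathbb EE_j\le C_\alpha\Phi_j/(n_jz_j)$.

Now set $U_0=1$, $W_0=0$, and
$$U_j=\xi_j(\eta U_{j-1}+2z_j),\qquad W_j=\eta\xi_jW_{j-1}+E_j.$$
Then $\ell_j\le U_j+W_j$. By (7), Minkowski's inequality and induction,
$$\mathbb E[U_j^{\alpha+2}\mid\mathcal X]\le(4\mu z_j)^{\alpha+2}.\tag{8}$$
With $\omega_j=2^j\mathbb EW_j$, we also have
$$\omega_j\le\tfrac12\omega_{j-1}+C_\alpha\Phi_j/z_j.\tag{9}$$

**Step 3: closing the recursion.** Call epoch $j$ *passive* if $z(n_j)<a(n_j)$. Put
$$b_j=n_jz_jm(z_j)+Dz_j\mathbb 1\{j\text{ passive}\}.$$
In a passive epoch Lemma 1(ii) applies. In any other epoch $D\kappa\le n_jz_j^2m(z_j)$, and we use Lemma 1(i). Either way,
$$\Phi_j/z_j\le C(b_j+n_jz_jq_j).$$

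By (6), a greedy mistake requires $\Delta\le4\ell_{j-1}$. For any $\lambda\ge1$, Lemma 4, (8) and Markov's inequality give
$$q_j\le\mathbb P(\Delta\le4U_{j-1}+4\lambda z_j)+\mathbb P(W_{j-1}>\lambda z_j)\le C_\alpha\lambda^\alpha m(z_j)+\frac{2\omega_{j-1}}{\lambda n_jz_j}.$$
Hence $\Phi_j/z_j\le C_\alpha\lambda^\alpha b_j+C\omega_{j-1}/\lambda$. Choose $\lambda$ large, depending only on $\alpha$. Then (9) becomes $\omega_j\le\frac34\omega_{j-1}+C_\alpha b_j$. Consequently, for every $J$,
$$\sum_{j\le J}(\omega_j+\Phi_j/z_j)\le C_\alpha\sum_{j\le J}b_j.\tag{10}$$

**Step 4: the regret.** An action set in epoch $j$ is independent of the earlier epochs, so we may use it as $\mathcal X$ in $\ell_{j-1},U_{j-1},W_{j-1}$. In a probing round let $(\beta,v)=(\beta_s,v_s)$, and in a greedy round let $(\beta,v)=(1,0)$.

Considering $v\le\beta z_j$ and $v>\beta z_j$ separately shows that $\beta v\le\beta^2z_j+\varphi_j(v)/z_j$. By (6), the played action has $g\le Y+Y'$, where
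$$Y=2\beta^2z_j+4U_{j-1},\qquad Y'=2\varphi_j(v)/z_j+4W_{j-1}.$$
Since $g$ is zero or at least $\Delta$, we have $g\le2Y\mathbb 1\{\Delta\le2Y\}+2Y'$. By Lemma 4 and (8), the regret of epoch $j$ is at most $C_\alpha(b_j+\Phi_j/z_j+\omega_{j-1})$. If round $T$ lies in epoch $J$, then (10) gives
$$\operatorname{Regret}(T)\le C_\alpha\sum_{j\le J}b_j.$$

The case $T\le4$ is trivial because $r_\kappa(1)\ge1$. Otherwise $n_J\le T$, and since $r_\kappa$ is nonincreasing,
$$\sum_{j\le J}n_jz_jm(z_j)\le5^{1+\alpha}\sum_{j\le J}n_jr_\kappa(n_j)\le C_\alpha\sum_{t\le T}r_\kappa(t).$$
In a passive epoch $m(z(n_j))<D\gamma\le1$, so $z(n_j)=\sqrt{\kappa/(\gamma n_j)}<1$. The terms $Dz_j$ therefore sum to at most $CD$. If any such term is present, then $T>\kappa/\gamma\ge D$. As $r_\kappa(t)\ge1$ for $t\le D$, these terms are also absorbed. ∎

## 4 Examples

Summing each entry of (2) gives the following bounds, up to a factor $C_\alpha$. Algorithm 1 satisfies all the applicable rows at once.

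| Assumptions | Regret |
|---|---|
| none | $\sqrt{D\kappa T}$ |
| margin | $(D\kappa)^{\frac{1+\alpha}{2+\alpha}}(c_0T)^{\frac1{2+\alpha}}$ |
| margin and diversity, $\alpha<1$ | $c_0(\kappa/\gamma)^{\frac{1+\alpha}2}T^{\frac{1-\alpha}2}$ |
| margin and diversity, $\alpha=1$ | $c_0\kappa\gamma^{-1}\log(eT)$ |
| margin and diversity, $\alpha>1$ | $D\kappa\,(c_0/(D\gamma))^{1/\alpha}$ |

For the last row, split the sum at $t=\kappa\gamma^{-1}(c_0/(D\gamma))^{2/\alpha}$, where the second and third entries of (2) agree. In that row the power of $1/\gamma$ is $1/\alpha$, against $(1+\alpha)/2$ in (1).

For the ordinary linear bandit, $D=d$ and $\kappa\le d$. This gives the bound in the abstract, and $O(\sqrt{dT\log K})$ with $K$ actions.

For the $k$-armed contextual bandit, $K=k$ and so $\kappa\le1+\log k$. The regret is always $O(\sqrt{kdT\log k})$, and it is $O(c_0\gamma^{-1}\log k\log T)$ when $\alpha=1$.

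## 5 Lower bounds

Let $\kappa_0=\min\{d,\lfloor\log_2K\rfloor\}$.

**Theorem 2.** *Let $0\le\gamma\le1/(2D)$.*

*(a) Suppose that $\alpha\ne1$ or $\gamma=0$. If $T\ge Dd$ and $c_0\ge(d/\kappa_0)^{\alpha/2}$, then*
$$\operatorname{Regret}^*(T)\ge c_\alpha\sum_{t=1}^Tr_{\kappa_0}(t).$$

*(b) Suppose that $\alpha=1$, $\gamma>0$ and $d\ge2$. If $T\ge(c_0/\gamma)^{16}$, then*
$$\operatorname{Regret}^*(T)\ge c\,\frac{c_0\min\{\kappa_0,\sqrt D\}}\gamma\log T.$$

**Remark 3.** We have $\kappa\asymp\kappa_0$ whenever $\min\{\log k,\log K\}=O(d)$, in particular for $k=1$. In that case (a) matches Theorem 1. The condition on $c_0$ is vacuous if $K\ge2^d$.

We first hide codewords at a single scale, and then stack many scales. For $h\ge1$, let $\mathcal C$ be a maximal subset of $\{\pm h^{-1/2}\}^h$ whose distinct points differ in at least $h/4$ coordinates. Hoeffding's inequality gives $e^{h/8}\le|\mathcal C|\le2^h$. For distinct $v,v'\in\mathcal C$,
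$$\langle v-v',v\rangle\ge\max\{1/2,\,2/h\}.$$
A *block* is a set of $h$ coordinates inside one group.

In both constructions, each coordinate vector is offered as a singleton with probability $\gamma$. This ensures diversity. Any probability left over goes to $\{0\}$. The law of the action sets does not depend on $\theta^*$.

### 5.1 One scale

*Proof of Theorem 2(a).* Take $h=\kappa_0$, and define $z(\cdot)$ by (3) with $h$ in place of $\kappa$. The assumption on $c_0$ says that $m(\sqrt{h/d})=1$. Fix an integer $n\in[Dd,T]$. Then $z(n)\le\sqrt{h/d}$.

Put $z=z(n)/100$ and $p=m(z/2)/2$. Choose $B=k\lfloor d/h\rfloor\ge D/(2h)$ disjoint blocks. On block $b$, let $\theta^*$ equal $zv_b$, where the $v_b$ are independent and uniform on $\mathcal C$. Set the other coordinates to zero. Each group then has norm at most one.

For each $b$, offer the copy of $\mathcal C$ in block $b$ with probability $p/B$. These sets have $\Delta\ge z/2$, so the margin condition holds.

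In $n$ rounds, the expected number of action sets that involve a given block is
$$N=n(h\gamma+p/B)\le nh\big(\gamma+m(z(n))/D\big).$$
By (3), $z^2N\le2\cdot10^{-4}h^2<(h/48)^2$. Lemma 5 shows that whenever a code set is offered in these rounds, the policy errs with probability at least $1/4$. Hence
$$\operatorname{Regret}^*(T)\ge npz/8\ge c_\alpha\,n\,r_h(n).$$

The function $f(t)=tr_h(t)$ equals $\sqrt{Dht}$ for $t\le Dd$. So $\operatorname{Regret}^*(T)\ge c_\alpha\max_{n\le T}f(n)$. The integers up to $T$ split into at most three intervals, on each of which $f$ is a multiple of a single power of $t$. The exponents are $1/2$, $1/(2+\alpha)$ and, if $\gamma>0$, $(1-\alpha)/2$. None is zero, so $\sum_{t\le T}f(t)/t\le C_\alpha\max_{n\le T}f(n)$. ∎

### 5.2 Combining scales

A block carries about $h$ bits per use. To test it again at a finer scale, we must offer an action set for every possible value of those bits. The margin condition allows this once in about $h$ scales, so $h$ blocks cover all scales. This is where the constraint $h^2\lesssim D$ comes from.

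*Proof of Theorem 2(b).* Let $h=\max\{1,\lfloor\min\{\kappa_0,d-1,\sqrt D/2\}\rfloor\}$, so that $h\ge c\min\{\kappa_0,\sqrt D\}$. Reserve one coordinate in each group, and let $\theta^*$ equal $1/2$ there. Since $k\lfloor(d-1)/h\rfloor\ge h$, the other coordinates contain $h$ disjoint blocks.

To prevent ties, let $a=(3^{-1},\dots,3^{-h})$ and $Q=I+aa^\top$, so that $\|Q\|\le9/8$. For distinct codewords,
$$|\langle a,v\rangle|\le\frac1{2\sqrt h},\qquad\frac{2\cdot3^{-h}}{\sqrt h}\le|\langle a,v-v'\rangle|\le\frac1{\sqrt h}.$$
Also $\langle v-v',u-u'\rangle\in(4/h)\mathbb Z$ for all codewords. Hence, if $v\ne v'$ and $u\ne u'$,
$$\langle Q(v-v'),v\rangle\ge\tfrac38,\qquad|\langle Q(v-v'),u-u'\rangle|\ge\frac{4\cdot9^{-h}}h\ge4\cdot18^{-h}.\tag{11}$$

*The problem.* Let $J$ be the largest integer with $144^{2J}\le T^{3/4}$. As $T\ge4^{16}$, we have $J\ge c\log T$. For $1\le i\le J$, put
$$z_i=\gamma\,144^{-i}/c_0,\qquad p_i=c_0z_i/32,$$
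and assign scale $i$ to block $i\bmod h$. Draw $v_1,\dots,v_J$ independently and uniformly from $\mathcal C$. On each block, let $\theta^*$ be the sum of $z_iv_i$ over its scales. Set the unused coordinates to zero.

A *prefix* for scale $i$ is a choice of codewords $u_l$ for the scales $l<i$ of the same block. Write $u=\sum_lz_lu_l$. For each scale $i$ and each prefix, offer with probability $p_i$ the set
$$\big\{\tfrac12Qv-\langle Qv,u\rangle e:\ v\in\mathcal C\big\},$$
where $Qv$ sits in that block and $e$ is the reserved coordinate vector of its group. The action indexed by $v$ has mean reward $\frac12\langle Qv,\theta^*_{\rm block}-u\rangle$. All norm constraints hold, and these sets have total probability at most $\sum_i2^ip_i\le\gamma$.

*The margin condition.* If the prefix is correct, then $\theta^*_{\rm block}-u=z_i(v_i+\zeta)$ with $\|\zeta\|\le2\cdot144^{-h}$. By (11), the optimal action is indexed by $v_i$, and $\Delta\ge z_i/8$.

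Now suppose that the first wrong entry of the prefix is at scale $l=i-bh$, where $b\ge1$. There are at most $2^{bh}$ such prefixes. For each of them, $\theta^*_{\rm block}-u=z_l(v_l-u_l+\zeta)$ with $\|\zeta\|\le4\cdot144^{-h}$. By (11), any two mean rewards differ by at least
$$\tfrac12z_l(4\cdot18^{-h}-9\cdot144^{-h})\ge18^{-h}z_l\ge8^{bh}z_i.$$
So for every value of the codewords and every $y>0$,
$$\mathbb P(\Delta\le y)\le\sum_{b\ge0}2^{bh}\sum_{i:\,z_i\le8^{1-bh}y}p_i\le\frac{c_0y}2\sum_{b\ge0}4^{-bh}\le c_0y.$$

*The regret.* Let $n_i=h/(5000\gamma z_i^2)$. Since $h\le1/\gamma$, we have $n_i\le c_0^2\gamma^{-4}T^{3/4}\le T$. In at most $n_i$ rounds, the expected number of action sets that involve a given block is at most $N=2h\gamma n_i$. Moreover $z_i\sqrt N=h/50$.

Apply Lemma 5 to $v_i$, conditionally on the other codewords. In each of the first $\lceil n_i\rceil$ rounds, the set for scale $i$ with the correct prefix contributes regret at least $p_i\cdot\frac14\cdot\frac{z_i}8$. Scale $i$ therefore contributes at least $n_ic_0z_i^2/1024\ge c\,c_0h/\gamma$. Summing over the $J$ scales proves the claim. ∎

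## 6 The exponent $\alpha=1$: the square root of the dimension suffices

When $\kappa\asymp\kappa_0\lesssim\sqrt D$, Theorems 1 and 2(b) match. For richer action sets, the lower bound has the correct power of $D$.

**Theorem 3.** *For $\alpha=1$, $\gamma>0$, and all $k,d,K,c_0$,*
$$\limsup_{T\to\infty}\frac{\operatorname{Regret}^*(T)}{\log T}\le C\,\frac{c_0\sqrt D\log^{3/2}(eD)}\gamma.$$

**Remark 4.** Unlike Theorem 1, this result is asymptotic and uses Gaussian noise. Its policy knows $T,c_0,\gamma$ and is not computationally efficient. We do not know whether the factor $\log^{3/2}(eD)$ is needed.

We first bound the loss of posterior sampling when $\theta^*$ is observed directly in Gaussian noise. We then simulate those observations in the bandit problem.

For any $\theta$, let $x(\mathcal X,\theta)$ and $\Delta(\mathcal X,\theta)$ be the optimal action and the gap. Put
$$g(\mathcal X,\theta,\theta')=\langle x(\mathcal X,\theta)-x(\mathcal X,\theta'),\theta\rangle.$$

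### 6.1 Posterior sampling in a Gaussian channel

Let $\theta$ have a finitely supported prior $\pi$ on $\mathbb R^D$. Observe $Y_t=t\theta+B_t$, where $B$ is an independent standard Brownian motion. Let $M_t$ and $\Sigma_t$ be the posterior mean and covariance, and put $e_t=\theta-M_t$. We use three standard facts.

- $M$ is a continuous martingale with quadratic variation $\int_0^t\Sigma_s^2\,ds$.
- $\mathbb E\|e_t\|^2\le D/t$ and $\mathbb E\|e_t\|^4\le CD^2/t^2$. Indeed, $e_t$ is $-B_t/t$ minus its conditional mean.
- Suppose that the prior is $\pi'$ instead, with posterior mean $M'_t$. Girsanov's theorem and data processing give the mismatched estimation bound (see [Ver10])
$$\mathbb E_{\pi'}\int_0^\infty\|M'_s-M_s\|^2ds\le2\,\mathrm{KL}(\pi'\|\pi).\tag{12}$$

**Lemma 2.** *Let $\mathcal X$ be independent of $(\theta,B)$, with a finitely supported law $P$ on nonempty compact subsets of the unit ball. Let $c_1\ge1$, and suppose that $P(\Delta(\mathcal X,\theta)\le y)\le c_1y$ for all $\theta\in\operatorname{supp}\pi$ and all $y\ge T^{-1/2}$. Let $\theta'_t$ be a posterior sample at time $t$. If $T$ exceeds a threshold that depends only on $D$, then*
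$$\int_1^T\mathbb E\,g(\mathcal X,\theta,\theta'_t)\,dt\le Cc_1\sqrt D\log^{3/2}(eD)\log T.$$

The idea is that a near tie confines $\theta$ to a thin set, and naming that set takes only $O(\log T)$ bits. So the posterior cannot have been uncertain across that set at many earlier scales. Thinness is a quantitative form of the fact that the singular points of a convex function lie on Lipschitz surfaces [Zaj79]. Step 4 is in the spirit of the information ratio of [RVR16].

*Proof.* Put $\bar w=c_1\log(eD)$. In Steps 1 to 3, fix $t\in[1,T]$, and let $y=t^{-1/2}$ and $z=Dy$.

**Step 1: the directions that matter.** Define
$$w(\mathcal X,\theta)=\frac{\mathbb 1\{\Delta(\mathcal X,\theta)\le z\}}{\max\{\Delta(\mathcal X,\theta),y\}}\le\sqrt T.$$
For every $\theta$ in the support,
$$\mathbb E_{\mathcal X}w=\frac{P(\Delta\le z)}z+\int_y^z\frac{P(\Delta\le u)}{u^2}\,du\le\bar w.$$

Let $S(\mathcal X,\theta)$ be the set of actions within $z$ of optimal for $\theta$. Fix a finite $D^{-2}$-net $\mathcal N$ in the unit ball. Let $F=F(\mathcal X,\theta)$ be the set of net points within $D^{-2}$ of $S(\mathcal X,\theta)$.

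Consider the seminorm $|u|_F=\max_{f,f'\in F}\langle f-f',u\rangle$. By John's theorem, there is $H_F\succeq0$ with $u^\top H_Fu\le|u|_F^2\le D\,u^\top H_Fu$. Let $\Pi_F$ project onto the eigenvectors of $H_F$ with eigenvalue at least $D^{-2}$. Then, for $x,x'\in S(\mathcal X,\theta)$ and all $u$,
$$\|\Pi_Fu\|\le D|u|_F,\qquad|\langle x-x',u\rangle|\le2\|\Pi_Fu\|+3D^{-1/2}\|u\|.\tag{13}$$
Set $Q_t=\mathbb E_{\mathcal X}[w\,\Pi_F]$. This is a function of $\theta$, and $0\preceq Q_t\preceq\bar wI$.

Write $\theta'=\theta'_t$ and $e'_t=\theta'-M_t$. Let $v=x(\mathcal X,\theta)-x(\mathcal X,\theta')$, and put
$$R=\langle v,\theta-\theta'\rangle=g(\mathcal X,\theta,\theta')+g(\mathcal X,\theta',\theta).$$
We split the loss $g=g(\mathcal X,\theta,\theta')$ into three cases.

(a) If $R\le y$, then $g\le y\mathbb 1\{\Delta(\mathcal X,\theta)\le y\}$. This contributes at most $c_1/t$.

(b) If $R>z$, then $b:=2\|\theta-\theta'\|>z$ and $g\le b\mathbb 1\{\Delta(\mathcal X,\theta)\le b\}$. This contributes at most $c_1\mathbb E[b^2\mathbb 1\{b>z\}]\le c_1\mathbb Eb^4/z^2\le Cc_1/t$.

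(c) If $y<R\le z$, then both actions lie in $S(\mathcal X,\theta)\cap S(\mathcal X,\theta')$, and both gaps are at most $R$. Hence $1/R\le\min\{w(\mathcal X,\theta),w(\mathcal X,\theta')\}$, and
$$g\le R^2/R\le2w(\mathcal X,\theta')\langle v,e_t\rangle^2+2w(\mathcal X,\theta)\langle v,e'_t\rangle^2.$$

In (c), apply (13) with $F(\mathcal X,\theta')$ in the first term and $F(\mathcal X,\theta)$ in the second. Given the observations, $\theta$ and $\theta'$ are i.i.d. So the three cases give
$$\mathbb E\,g(\mathcal X,\theta,\theta'_t)\le32\,\mathbb E\operatorname{tr}(Q_t\Sigma_t)+C\bar w/t.\tag{14}$$

**Step 2: earlier errors in those directions.** We claim that, for $T$ large in terms of $D$,
$$\mathbb E\int_{1/2}^{4t}e_s^\top Q_te_s\,ds\le C\bar w\log T.\tag{15}$$

Suppose that $F(\mathcal X,\theta_1)=F(\mathcal X,\theta_2)=F$. Given $f,f'\in F$, choose $x\in S(\mathcal X,\theta_2)$ within $D^{-2}$ of $f$, and $x'\in S(\mathcal X,\theta_1)$ within $D^{-2}$ of $f'$. Near-optimality gives $\langle x-x',\theta_1-\theta_2\rangle\le2z$. By (13),
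$$\|\Pi_F(\theta_1-\theta_2)\|\le2Dz+2\|\theta_1-\theta_2\|/D.\tag{16}$$

Let $\omega=\mathbb Ew\le\bar w$, which we may assume positive. Let $\nu$ be the law of $(\mathcal X,\theta)$ with density $w/\omega$ relative to $P\otimes\pi$. Fix a value of $(\mathcal X,F)$, and let $\pi'$ be the conditional law of $\theta$ under $\nu$. Applying (16) to two independent draws from the posterior under $\pi'$ gives
$$\mathbb E_{\pi'}\|\Pi_F(\theta-M'_s)\|^2\le4D^2z^2+8D^{-2}\,\mathbb E_{\pi'}\|\theta-M'_s\|^2\le\frac{4D^4}t+\frac8s.$$
Together with (12), this yields
$$\mathbb E_{\pi'}\int_{1/2}^{4t}\|\Pi_Fe_s\|^2ds\le C(D^4+\log T)+4\,\mathrm{KL}(\pi'\|\pi).\tag{17}$$
The label $F$ takes at most $2^{|\mathcal N|}$ values. By the chain rule, the $\nu$-average of $\mathrm{KL}(\pi'\|\pi)$ is at most
$$\mathrm{KL}(\nu\|P\otimes\pi)+|\mathcal N|\le\log(\sqrt T/\omega)+|\mathcal N|.$$
The left side of (15) is $\omega$ times the $\nu$-average of the left side of (17). Since $\omega\log(1/\omega)\le1\le\bar w$, the claim follows.

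**Step 3: from errors to quadratic variation.** Let $G_t=\int_1^ts\Sigma_s^2\,ds$. For $u\in[1,2]$, put $t_j=u2^j$ for $-1\le j\le J=\lceil\log_2t\rceil$. For $j<J$, define
$$\delta_j=M_{t_{j+1}}-M_{t_j}=e_{t_j}-e_{t_{j+1}},\qquad Z_j=t_j\Big(\int_{t_j}^{t_{j+1}}\Sigma_s^2\,ds-\delta_j\delta_j^\top\Big).$$
Then $G_t\preceq2\sum_jt_j\delta_j\delta_j^\top+2\sum_jZ_j$.

The $Z_j$ are martingale differences. By the Burkholder–Davis–Gundy inequality and the fourth moment bound, their second moments are bounded in terms of $D$ alone. Since $0\preceq Q_t\preceq\bar wI$,
$$\mathbb E\operatorname{tr}(Q_tG_t)\le8\sum_{j=-1}^Jt_j\,\mathbb E[e_{t_j}^\top Q_te_{t_j}]+C_D\bar w\sqrt{\log T},$$
where $C_D$ depends only on $D$. Average over $u$ with density $1/(u\log2)$, and apply (15). Also use $\mathbb EZ_j=0$ and $t_j\mathbb E\|\delta_j\|^2\le D$. For large $T$ we obtain
$$\mathbb E\operatorname{tr}(Q_tG_t)\le C\bar w\log T,\qquad\mathbb E\operatorname{tr}G_T\le CD\log T.\tag{18}$$

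**Step 4: Cauchy–Schwarz.** Let $\lambda=(\log T)/D$ and $A_t=\lambda I+G_t$. We have
$$\operatorname{tr}(Q_t\Sigma_t)^2\le\operatorname{tr}(Q_t^2A_t)\operatorname{tr}(A_t^{-1}\Sigma_t^2),\qquad\frac d{dt}\log\det A_t=t\operatorname{tr}(A_t^{-1}\Sigma_t^2).$$
Therefore
$$\int_1^T\mathbb E\operatorname{tr}(Q_t\Sigma_t)\,dt\le\Big(\int_1^T\mathbb E\operatorname{tr}(Q_t^2A_t)\frac{dt}t\Big)^{1/2}\Big(\mathbb E\log\det\frac{A_T}\lambda\Big)^{1/2}.$$
By (18) and $Q_t^2\preceq\bar wQ_t$, the first factor is at most $C\bar w\log T$. By (18) and Jensen's inequality, the second is at most $\sqrt{D\log(1+CD)}$. Integrating (14) completes the proof. ∎

### 6.2 Proof of Theorem 3

It suffices to take $K=\infty$. Here $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$, uniformly over problems with the given $k,d,c_0,\gamma$. Let $\Lambda=c_0\sqrt D\log^{3/2}(eD)$ and $T_0=\lceil T^{3/4}\rceil$. We will show that
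$$\operatorname{Regret}^*(T)\le\operatorname{Regret}^*(T_0)+(C\Lambda/\gamma+o(1))\log T.\tag{19}$$
The limit superior $L$ in Theorem 3 is finite by Theorem 1. So (19) gives $L\le\frac34L+C\Lambda/\gamma$, which proves the theorem.

**Learning the law of the action sets.** For the first $T_0$ rounds, run a policy whose worst-case regret is at most $\operatorname{Regret}^*(T_0)+1$. Let $\hat P$ be the empirical law of the action sets in those rounds, and let $P$ be the true law.

Fix a $T^{-2}$-net $\mathcal T$ in the parameter set, with $\log|\mathcal T|=O(\log T)$. Let $\theta^\circ\in\mathcal T$ be nearest to $\theta^*$. Let $\hat{\mathcal T}$ be the set of $\theta\in\mathcal T$ with $\hat P(\Delta(\mathcal X,\theta)\le y)\le12c_0y$ for all $y\ge T^{-1/2}$. Define
$$\hat L(\theta,\theta')=2\,\mathbb E_{\hat P}\,g(\mathcal X,\theta,\theta')+T^{-2/3}\|\theta-\theta'\|.$$
For large $T$, with probability at least $1-1/T$,
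$$\theta^\circ\in\hat{\mathcal T},\qquad\mathbb E_P\,g(\mathcal X,\theta^\circ,\theta')\le\hat L(\theta^\circ,\theta')\quad\text{for all }\theta'\in\mathcal T.\tag{20}$$

For the first assertion, note that $\Delta(\mathcal X,\theta^\circ)\ge\Delta-2T^{-2}$. So $P(\Delta(\mathcal X,\theta^\circ)\le y)\le3c_0y$ for $y\ge T^{-1/2}$, and Chernoff's bound applies at each $y=2^iT^{-1/2}$. For the second, $g$ lies in $[0,2\|\theta^\circ-\theta'\|]$. The multiplicative Chernoff bound gives failure probability at most $\exp(-T^{1/12}/16)$ for each $\theta'$.

**A rule for the channel.** Consider randomized rules that output $\theta'_t\in\mathcal T$ from $t$ and $(Y_s)_{s\le t}$. Under any prior on $\hat{\mathcal T}$, Lemma 2 and the bound $\mathbb E\|\theta-\theta'_t\|\le\sqrt{2D/t}$ show that posterior sampling has $\int_1^T\mathbb E\hat L(\theta,\theta'_t)\,dt\le C\Lambda\log T$.

The risk vectors of all rules form a convex subset of $\mathbb R^{\hat{\mathcal T}}$. By the separating hyperplane theorem, one rule satisfies
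$$\int_1^T\mathbb E_\theta\hat L(\theta,\theta'_t)\,dt\le C\Lambda\log T\quad\text{for every }\theta\in\hat{\mathcal T}.\tag{21}$$
It can be chosen measurably in $\hat P$, since rounding $\hat L$ up to multiples of $T^{-2}$ leaves finitely many cases. If $\hat{\mathcal T}$ is empty, take any rule.

**Simulating the channel.** After round $T_0$, run Algorithm 1 through its first epoch with at least $\log^3T$ rounds. This costs $O(\log\log T)$. Call that epoch batch $0$, and let $N_0$ be its number of rounds. Batch $b\ge1$ has $N_b=2^bN_0$ rounds. Put $\tau_b=\gamma N_b/2$. No action will depend on the rewards of its own batch.

At the end of batch $b$, test whether its design matrix $H_b=\sum xx^\top$ satisfies $H_b\succeq\tau_bI$.

- If the test fails, restart Algorithm 1 and follow it until time $T$.
- Otherwise, add independent $N(0,\tau_b^{-1}I-H_b^{-1})$ noise to the least squares estimate of the batch. Given the past and the design, the result $\zeta_b$ has law $N(\theta^*,\tau_b^{-1}I)$. Extend $Y$ over an interval of length $\tau_b$, using the increment $\tau_b\zeta_b$ and an independent Brownian bridge.

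When batch $b\ge1$ starts, $Y$ is available up to time $\tau_b/2$. In each round of the batch, draw $t$ uniformly from $[\tau_b/4,\tau_b/2]$, obtain $\theta'_t$ from the rule, and play $x(\mathcal X,\theta'_t)$. For large $T$, these intervals lie in $[1,T]$ and have disjoint interiors.

**The regret.** Consider an ideal process that completes its last batch, and that continues after a failed test with a fresh $\zeta_b\sim N(\theta^*,\tau_b^{-1}I)$. It agrees with the policy until the first failure. Its path $Y$ is exactly a Brownian motion with drift $\theta^*$, independent of $\hat P$.

Replacing $\theta^*$ by $\theta^\circ$ changes the law of the path on $[0,T]$ by at most $T^{-3/2}$ in total variation. It changes each loss by at most $2T^{-2}$. Since $N_b/(\tau_b/4)=8/\gamma$, (20) and (21) bound the ideal regret over the batches $b\ge1$ by
$$C\Lambda\gamma^{-1}\log T+O(1).$$

It remains to bound the probability of a failed test. Each batch of the ideal process has regret $O(\log T)$. For any $y>0$, its expected number of actions other than $x^*$ is at most $N_bc_0y+O(\log T)/y$. The best $y$ makes this $O(\sqrt{N_b\log T})$. So that number exceeds $\gamma N_b/4$ with probability $O(\sqrt{\log T/N_b})$.

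By Chebyshev's inequality, $\sum x^*x^{*\top}\succeq\frac34\gamma N_bI$ over the batch, except with probability $O(1/N_b)$. Outside these two events the test succeeds. Summing over $b$ gives failure probability $O(1/\log T)$. A restart of Algorithm 1 costs $O(\log T)$, so failures add $O(1)$ to the regret. This proves (19). ∎

## A Auxiliary lemmas

**Lemma 3** (Fixed design). *Fix an action set $\mathcal X$ and actions $x_1,\dots,x_N$ as in §2. Let $A=I+\sum_lx_lx_l^\top$ and $\hat\theta=A^{-1}\sum_lx_l(\langle x_l,\theta^*\rangle+\varepsilon_l)$. Let $\xi$ be the least nonnegative number with $|\langle x,\hat\theta-\theta^*\rangle|\le\xi\sqrt\kappa\|x\|_{A^{-1}}$ on $\mathcal X$. Then $\mathbb P(\xi>1+u)\le e^{2-u^2/8}$ for all $u\ge0$.*

*Proof.* We have $\hat\theta-\theta^*=A^{-1/2}\zeta-A^{-1}\theta^*$, where $\zeta=A^{-1/2}\sum_l\varepsilon_lx_l$ is 1-sub-Gaussian in every unit direction. The matrix $A$ preserves each $V_i$. So for $x\in V_i$,
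$$|x^\top A^{-1}\theta^*|=|x^\top A^{-1}V_i\theta^*|\le\|x\|_{A^{-1}}.$$

Let $Z$ be the supremum of $|\langle A^{-1/2}x,\zeta\rangle|/\|x\|_{A^{-1}}$ over nonzero $x\in\mathcal X$. A union bound gives $\mathbb P(Z>b)\le2Ke^{-b^2/2}$. Also $Z\le\max_i\|V_i\zeta\|$, so $\frac12$-nets of the $k$ unit spheres give $\mathbb P(Z>b)\le k5^de^{-b^2/8}$. Hence $\mathbb P(Z>u\sqrt\kappa)\le e^{\kappa(2-u^2/8)}$. Since $\kappa\ge1$, this proves the claim for $u\ge4$. For $u<4$ it is trivial. ∎

**Lemma 4** (Margin at a random level). *Let $Y\ge0$ satisfy $\mathbb E[Y^{\alpha+2}\mid\mathcal X]\le y^{\alpha+2}$ for a constant $y>0$. Then*
$$\mathbb P(\Delta\le Y)\le(1+\alpha)m(y),\qquad\mathbb E[Y\mathbb 1\{\Delta\le Y\}]\le(1+\alpha)\,y\,m(y).$$

*Proof.* Put $\chi=\min\{1,(y/\Delta)^{1+\alpha}\}$. By Markov's inequality, the two quantities are at most $\mathbb E\chi$ and $y\,\mathbb E\chi$. Finally,
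$$\mathbb E\chi\le\int_0^1m\big(yu^{-1/(1+\alpha)}\big)\,du\le m(y)\int_0^1u^{-\alpha/(1+\alpha)}du=(1+\alpha)m(y).\qquad∎$$

**Lemma 5** (Guessing a codeword). *Let the noise be $N(0,1)$. Let $\theta^*=\theta_0+zv$, where $\theta_0$ is fixed and $v$ is uniform on the copy of $\mathcal C$ in one block. Suppose that the action sets are independent of $v$. Suppose also that, in the first $n$ rounds, the expected number of sets containing an action with a nonzero entry in the block is at most $N$. If $z\sqrt N<h/48$, then any guess of $v$ from those rounds is wrong with probability at least $1/4$.*

*Proof.* We compare with a Gaussian mixture, as in [KN04]. Let $P_u$ be the law of the history under $\theta_0+u$, for $u$ in the block. Let $\bar P$ be the mixture of $P_{u'}$ over $u'\sim N(0,\sigma^2I)$.

We have $\mathrm{KL}(P_u\|P_{u'})=\frac12\mathbb E_u\sum_{t\le n}\langle x_t,u-u'\rangle^2$. The chain rule and data processing give
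$$\mathrm{KL}(P_u\|\bar P)\le\mathbb E_{u'\sim N(u,\sigma^2I)}\mathrm{KL}(P_u\|P_{u'})+\frac{\|u\|^2}{2\sigma^2}\le\frac{\sigma^2N}2+\frac{\|u\|^2}{2\sigma^2}.$$
Optimizing $\sigma$ shows that the mutual information between $v$ and the history is at most $z\sqrt N$.

If a guess were correct with probability at least $3/4$, this information would be at least the relative entropy between the Bernoulli laws with means $3/4$ and $1/|\mathcal C|$. For $|\mathcal C|\ge2$, that relative entropy is at least $\frac16\log|\mathcal C|\ge h/48$, a contradiction. ∎
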